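# A Short Convergence Proof for Two-Block ADMM in Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Siahkamari et al. (2022) solve lasso-penalized convex regression by a two-block ADMM. Their main theorem states that, for $n$ points in $\mathbb R^d$, the convex function built from the average of $T$ iterates is within $6n\sqrt d/(T+1)$ of optimal. We give a short, self-contained proof of this theorem, including its constant. The proof follows one quantity, the objective plus a quadratic penalty on the constraints. A telescoping sum shows that ADMM makes this quantity small, and two scalar inequalities show that it controls the regularized error of the fitted function. No multipliers have to be constructed, and there is no case analysis.

## 1. Introduction

Fitting a convex function to data reduces to a finite convex program over the values and slopes of the function at the data points. Splitting methods handle this program well, but their iterates are in general infeasible. The function assembled from an infeasible point need not take the values that the point prescribes. A rate for the objective of the program is therefore not yet a rate for the function returned to the user.

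Given data $\{(\mathbf x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$, we consider minimizing

$$F(f)\triangleq\frac1n\sum_{i=1}^n\big(f(\mathbf x_i)-y_i\big)^2+\lambda\|f\| \tag{1}$$

over the class $\mathcal F$ of convex functions $f:\mathbb R^d\to\mathbb R$, where $\|f\|$ is a lasso penalty on the slopes. Siahkamari et al. (2022) introduced an ADMM solver for this problem, called FCR. Their Theorem 2 gives the rate $O(n\sqrt d/T)$ for $F$ itself.

Their proof starts from an ADMM inequality that contains a free multiplier. It bounds the effect of the constraint violations and splits into two cases according to their size. In each case it builds three families of multipliers from the positions and values of the worst violations. With the ADMM inequality included, this takes eight lemmas.

We replace that construction by three observations about the objective with a quadratic constraint penalty added.

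1. The scaled dual variable of ADMM is the running sum of the residuals. The usual telescoping sum therefore bounds the penalized objective at the averaged iterate.
2. The penalized objective controls $F$ at every point with nonnegative slack variables, however large its residuals. This removes the multipliers and the cases.
3. ADMM starts at the origin, which is feasible. Comparison with the origin shows that the penalized objective at the averaged iterate is at most $1$, so a relative error becomes an additive one.

**Notation.** Vectors and matrices are bold, $[n]=\{1,\dots,n\}$, and $|\cdot|$ is the Euclidean norm. The indices $i,j$ range over $[n]$ and $l$ over $[d]$. We reserve $\|\cdot\|$ for the penalty in (1).

### 1.1. Connections to Existing Analyses

The reduction of convex regression to a finite program is classical (Boyd & Vandenberghe, 2004). Mazumder et al. (2019) and Lin et al. (2020) develop ADMM and augmented Lagrangian solvers for related formulations.

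The closest work is Siahkamari et al. (2022), which contains the only earlier proof of the theorem that we know of. The algorithm, the statement and the step size are theirs. Versions of the elementary estimates (8) and (10) below appear in their Lemmas 6 and 8, and our bound (12) sharpens their Lemma 5. We derive all three directly.

Our argument also supplies the stated constant. Their printed bound in the first case contains the term $9\rho n^2/(\lambda^2T)=9n\sqrt d/T$, which already exceeds $6n\sqrt d/(T+1)$. Their second case asks for $n\rho T\ge8$, whereas the hypotheses give only $n\rho T\ge9/2$.

The ADMM estimate we use, Theorem 1, is not new. It is the ergodic inequality of He & Yuan (2012), optimized over the multiplier, and we include a direct proof. Keeping the final squared dual variable and reading it as accumulated constraint violation is familiar from drift-plus-penalty analysis (Yu & Neely, 2017). Measuring progress by a smoothed or quadratically penalized objective, and then returning to the true one, follows Nesterov (2005) and Tran-Dinh et al. (2018). Our contribution is the comparison in Lemma 1 for max-affine fits and the short route it gives to the theorem.

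## 2. Convex Regression with a Lasso Penalty

For $f\in\mathcal F$, let

$$\mathrm{Lip}_l(f)\triangleq\sup\{|g_l|:\mathbf g\in\partial f(\mathbf x),\ \mathbf x\in\mathbb R^d\},\qquad \|f\|\triangleq\sum_l \mathrm{Lip}_l(f).$$

Thus $\mathrm{Lip}_l(f)$ is the least Lipschitz constant of $f$ along the $l$-th coordinate. FCR centers the data before it starts, so throughout

$$\mathrm{Var}(\{y_i\})=\frac1n\sum_i y_i^2=F(0).$$

### 2.1. Optimization

FCR works with a point $\mathbf b=(\mathbf b^1,\mathbf b^2)$. The block $\mathbf b^1=(\hat y_i,\mathbf a_i)$ of values and slopes is unconstrained. The block $\mathbf b^2=(L_l,p^+_{i,l},p^-_{i,l},u_{i,l},s_{i,j})$ is nonnegative. The objective is

$$\psi(\mathbf b)=\psi_1(\mathbf b^1)+\psi_2(\mathbf b^2)\triangleq\frac1n\sum_i(\hat y_i-y_i)^2+\lambda\sum_lL_l ,$$

and the constraints ask that the following residuals vanish:

$$\begin{aligned}
\xi_{i,j}&\triangleq s_{i,j}+\hat y_i-\hat y_j-\langle\mathbf a_i,\mathbf x_i-\mathbf x_j\rangle,\\
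\zeta_{i,l}&\triangleq u_{i,l}+p^+_{i,l}+p^-_{i,l}-L_l,\\
\chi_{i,l}&\triangleq a_{i,l}-p^+_{i,l}+p^-_{i,l}.
\end{aligned}\tag{2}$$

We collect them in the linear map $\mathbf r(\mathbf b)=(\boldsymbol\xi,\boldsymbol\zeta,\boldsymbol\chi)=\mathbf A\mathbf b^1+\mathbf B\mathbf b^2$. A point is *feasible* if $\mathbf b^2\ge\mathbf 0$ and $\mathbf r(\mathbf b)=\mathbf 0$. Every point, feasible or not, defines a convex function

$$f_{\mathbf b}(\mathbf x)\triangleq\max_i\big(\hat y_i+\langle\mathbf a_i,\mathbf x-\mathbf x_i\rangle\big).$$

Since taking a maximum preserves a common Lipschitz bound, $\|f_{\mathbf b}\|\le\sum_l\max_i|a_{i,l}|$.

FCR is ADMM (Gabay & Mercier, 1976) with step size $\rho>0$ and scaled dual variable $\mathbf w$, started from $\mathbf b_0=\mathbf 0$ and $\mathbf w_0=\mathbf 0$:

$$\begin{aligned}
\mathbf b^1_t&\in\arg\min_{\mathbf b^1}\ \psi_1(\mathbf b^1)+\tfrac\rho2\,|\mathbf A\mathbf b^1+\mathbf B\mathbf b^2_{t-1}+\mathbf w_{t-1}|^2,\\
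\mathbf b^2_t&\in\arg\min_{\mathbf b^2\ge\mathbf 0}\ \psi_2(\mathbf b^2)+\tfrac\rho2\,|\mathbf A\mathbf b^1_t+\mathbf B\mathbf b^2+\mathbf w_{t-1}|^2,\\
\mathbf w_t&=\mathbf w_{t-1}+\mathbf r(\mathbf b_t).
\end{aligned}\tag{3}$$

Algorithm 2 of Siahkamari et al. (2022) carries out these minimizations in closed form. Like their analysis, ours uses only (3), with any choice of minimizers. (We read past two misprints there. The slack-variable program drops the factor $1/n$ that appears in its Lagrangian, and the update for $p^-_{i,l}$ should take a positive part.)

The averaged iterate and the fitted function are

$$\tilde{\mathbf b}_T\triangleq\frac1T\sum_{t=1}^T\mathbf b_t,\qquad \tilde f_T\triangleq f_{\tilde{\mathbf b}_T}.$$

### 2.2. Analysis

For $\mu>0$, define the penalized objective

$$P_\mu(\mathbf b)\triangleq\psi(\mathbf b)+\mu\,|\mathbf r(\mathbf b)|^2 .$$

ADMM controls it with a weight $\mu$ that grows linearly in $T$.

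**Theorem 1** (after He & Yuan, 2012). *Let $T\ge1$ and $\mu=\rho T/2$. Every feasible point $\mathbf b_*$ satisfies*

$$P_\mu(\tilde{\mathbf b}_T)\le\psi(\mathbf b_*)+\frac{\rho}{2T}\,|\mathbf B\mathbf b^2_*|^2. \tag{4}$$

The proof is in Appendix A.1. The point $\mathbf b_*$ need not be optimal, and we use this freedom to obtain the main result.

**Theorem 2.** *Suppose that $\max_{i,l}|x_{i,l}|\le1$, $\mathrm{Var}(\{y_i\})\le1$, $\lambda\ge3/\sqrt{2nd}$ and $\rho=\sqrt d\,\lambda^2/n$. Then, for every $T\ge1$,*

$$F(\tilde f_T)\le\inf_{f\in\mathcal F}F(f)+\frac{(11n-7)\sqrt d}{2T}. \tag{5}$$

*Consequently, for $T\ge n$, and in particular for $T\ge n\sqrt d$,*

$$F(\tilde f_T)\le\inf_{f\in\mathcal F}F(f)+\frac{6n\sqrt d}{T+1}. \tag{6}$$

**Corollary 1.** *Under these hypotheses, for every $\epsilon>0$, the function $\tilde f_T$ is $\epsilon$-optimal for (1) once $T\ge6n\sqrt d/\epsilon$.*

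Inequality (6) for $T\ge n\sqrt d$ is Theorem 2 of Siahkamari et al. (2022), and the corollary is immediate from (5). To prove the theorem, we bound $F(f_{\mathbf b})$ in terms of $P_\mu(\mathbf b)$. We then apply (4) twice, at the origin and at a point representing a competitor $f$. The full argument is in Appendix A.2.

## 3. Conclusion

The convergence rate of FCR follows from placing a quadratically penalized objective between the error of the fitted function and the optimal value. One side of this comparison is the standard ADMM telescoping sum. The other is a property of max-affine functions that does not involve the algorithm. Together they give the theorem with its stated constant, and a bound of the same order from the first iteration on.

---

# Appendix

## A. Derivations

### A.1. Proof for Theorem 1 (ADMM and the penalized objective)

Put $\mathbf r_t=\mathbf r(\mathbf b_t)$, $\mathbf e_t=\mathbf B(\mathbf b^2_t-\mathbf b^2_*)$ and $\mathbf v_t=\mathbf e_{t-1}-\mathbf e_t$. Since $\mathbf b_*$ is feasible, $\mathbf A(\mathbf b^1_t-\mathbf b^1_*)=\mathbf r_t-\mathbf e_t$.

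At the two minimizers in (3), the vectors inside the norms are $\mathbf w_t+\mathbf v_t$ and $\mathbf w_t$. First-order optimality and the convexity of $\psi_1,\psi_2$ therefore give

$$\begin{aligned}
\psi_1(\mathbf b^1_t)-\psi_1(\mathbf b^1_*)&\le-\rho\,\langle\mathbf w_t+\mathbf v_t,\ \mathbf r_t-\mathbf e_t\rangle,\\
\psi_2(\mathbf b^2_t)-\psi_2(\mathbf b^2_*)&\le-\rho\,\langle\mathbf w_t,\ \mathbf e_t\rangle .
\end{aligned}$$

Add these, and use $\mathbf w_{t-1}=\mathbf w_t-\mathbf r_t$ and $\mathbf e_{t-1}=\mathbf e_t+\mathbf v_t$:

$$\begin{aligned}
\tfrac2\rho\big(\psi(\mathbf b_t)-\psi(\mathbf b_*)\big)
&\le-2\langle\mathbf w_t,\mathbf r_t\rangle+2\langle\mathbf v_t,\mathbf e_t\rangle-2\langle\mathbf v_t,\mathbf r_t\rangle\\
&=|\mathbf w_{t-1}|^2-|\mathbf w_t|^2+|\mathbf e_{t-1}|^2-|\mathbf e_t|^2-|\mathbf r_t+\mathbf v_t|^2 .
\end{aligned}$$

Sum over $t=1,\dots,T$. By Jensen's inequality and $\mathbf w_0=\mathbf 0$,

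$$\tfrac{2T}\rho\big(\psi(\tilde{\mathbf b}_T)-\psi(\mathbf b_*)\big)\le|\mathbf e_0|^2-|\mathbf w_T|^2 .$$

This is (4), because $\mathbf e_0=-\mathbf B\mathbf b^2_*$ and $\mathbf w_T=\sum_{t=1}^T\mathbf r_t=T\,\mathbf r(\tilde{\mathbf b}_T)$. $\square$

### A.2. Proof for Theorem 2 (iteration complexity)

**Lemma 1.** *For every $\mu>0$ and every point $\mathbf b$ with $\mathbf b^2\ge\mathbf 0$,*

$$F(f_{\mathbf b})\le\Big(1+\frac1{n\mu}\Big)P_\mu(\mathbf b)+\frac{d\lambda^2}{2\mu}. \tag{7}$$

*Proof.* The $j$-th affine piece of $f_{\mathbf b}$ equals $\hat y_j$ at $\mathbf x_j$, so (2) gives

$$0\le f_{\mathbf b}(\mathbf x_j)-\hat y_j=\max_i(\xi_{i,j}-s_{i,j})\le\max_i\xi_{i,j}. \tag{8}$$

Apply the Cauchy–Schwarz inequality $(\alpha+\beta)^2\le(1+\frac1{n\mu})(\alpha^2+n\mu\beta^2)$ with $\alpha=\hat y_j-y_j$ and $\beta=f_{\mathbf b}(\mathbf x_j)-\hat y_j$:

$$\frac1n\big(f_{\mathbf b}(\mathbf x_j)-y_j\big)^2\le\Big(1+\frac1{n\mu}\Big)\Big(\frac1n(\hat y_j-y_j)^2+\mu\sum_i\xi_{i,j}^2\Big). \tag{9}$$

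For the slopes, (2) gives

$$|a_{i,l}|\le p^+_{i,l}+p^-_{i,l}+|\chi_{i,l}|\le L_l+|\zeta_{i,l}|+|\chi_{i,l}|. \tag{10}$$

Apply $\lambda|z|\le\mu z^2+\lambda^2/(4\mu)$ to both residuals:

$$\lambda\max_i|a_{i,l}|\le\lambda L_l+\mu\sum_i\big(\zeta_{i,l}^2+\chi_{i,l}^2\big)+\frac{\lambda^2}{2\mu}. \tag{11}$$

Now sum (9) over $j$ and (11) over $l$. Each term of $P_\mu(\mathbf b)$ is nonnegative and occurs once, with coefficient at most $1+\frac1{n\mu}$. This proves (7). $\square$

*Proof of Theorem 2.* Since $F(0)\le1$, it suffices to compare $\tilde f_T$ with an arbitrary $f\in\mathcal F$ such that $F(f)\le1$. For such a function, $\|f\|\le1/\lambda$.

Represent $f$ by the point $\mathbf b_*$ with

$$\hat y_i=f(\mathbf x_i),\qquad \mathbf a_i\in\partial f(\mathbf x_i),\qquad s_{i,j}=f(\mathbf x_j)-f(\mathbf x_i)-\langle\mathbf a_i,\mathbf x_j-\mathbf x_i\rangle,$$

$$L_l=\mathrm{Lip}_l(f),\qquad p^\pm_{i,l}=\max(\pm a_{i,l},0),\qquad u_{i,l}=L_l-|a_{i,l}| .$$

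This point is feasible, with $\psi(\mathbf b_*)=F(f)$ and $\mathbf B\mathbf b^2_*=(\mathbf s,\mathbf 0,-\mathbf a)$. The slacks $s_{i,j}$ are nonnegative, vanish for $i=j$, and satisfy

$$s_{i,j}+s_{j,i}=\langle\mathbf a_i-\mathbf a_j,\mathbf x_i-\mathbf x_j\rangle\le\sum_l 2L_l\cdot2=4\|f\|.$$

Hence $s_{i,j}^2+s_{j,i}^2\le16\|f\|^2$. Since also $|\mathbf a_i|\le\|f\|$,

$$|\mathbf B\mathbf b^2_*|^2\le\Big(16\binom n2+n\Big)\|f\|^2\le\frac{n(8n-7)}{\lambda^2}. \tag{12}$$

Let $\mu=\rho T/2$. Theorem 1, applied first at the feasible point $\mathbf 0$ and then at $\mathbf b_*$, gives

$$P_\mu(\tilde{\mathbf b}_T)\le\psi(\mathbf 0)\le1,\qquad P_\mu(\tilde{\mathbf b}_T)\le F(f)+\frac{\rho\,n(8n-7)}{2\lambda^2T}.$$

Apply Lemma 1 to $\tilde{\mathbf b}_T$, using the first bound for the term $P_\mu/(n\mu)$ and the second for the term $P_\mu$:

$$\begin{aligned}
F(\tilde f_T)-F(f)&\le\frac1T\Big(\frac{\rho\,n(8n-7)}{2\lambda^2}+\frac2{n\rho}+\frac{d\lambda^2}{\rho}\Big)\\
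&\le\frac{\sqrt d}T\Big(\frac{8n-7}2+\frac{4n}9+n\Big)\le\frac{(11n-7)\sqrt d}{2T}.
\end{aligned}$$

The second inequality uses $\rho=\sqrt d\,\lambda^2/n$ and $\lambda^2\ge9/(2nd)$. Taking the infimum over $f$ proves (5).

Finally, for $T\ge n$,

$$\frac{11n-7}2\cdot\frac{T+1}T\le\frac{(11n-7)(n+1)}{2n}=6n-\frac{(n-2)^2+3}{2n}<6n,$$

so (5) implies (6). $\square$
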